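\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\pf}{\emph{Proof:} }
\newcommand{\fin}{$\diamondsuit$\medskip}

\begin{document}

\title[Left invertibility without uniformity]{Left invertibility without uniformity for expansive quantized linear systems in dimension 1}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the system $x^+=ax+u$, $y=\lfloor x\rfloor$, with $|a|>1$ and inputs in a finite alphabet. The available criteria for recovering the input concern uniform left invertibility (ULI), that is, recovery with a bounded delay. We ask how this compares with plain injectivity of the I/O map. Suppose that $a$ is algebraic, or lies outside a certain countable set. Then injectivity under a small measurement noise implies ULI for all alphabets if and only if $|a|$ is a Pisot or a Salem number. Next, when the letters are more than $|a|$ apart, we attach to the difference system a growth rate $\Lambda$, which vanishes exactly for left D-invertible systems. For every alphabet and almost every $a$ with $\Lambda<1$, only bounded trajectories can violate injectivity, and the input applied at a large state is recovered with logarithmic delay. The bound $1$ cannot be replaced by a larger constant.
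\end{abstract}

\maketitle

\section{Introduction}

A system is left invertible when its output determines its input. It is uniformly left invertible (ULI) when, in addition, each input symbol can be read from a bounded number of output symbols. We compare the two properties for scalar expansive linear systems with finitely many inputs and a uniformly quantized output.

Dubbini, Monge and Bicchi \cite{DMB} introduced for these systems the test of uniform left D-invertibility (ULDI), which looks only at the distance between two trajectories. It asks that the letters be at least $|a|+1$ apart, where $a$ is the gain. They proved that ULI and ULDI are equivalent for transcendental $a$, and they bounded the discrepancy for algebraic $a$ by means of \cite{DM}. Dubbini, Piccoli and Bicchi \cite{DPB} extended the equivalence to matrices with algebraically independent entries. These results concern the uniform notion. They use Kronecker's theorem to confuse two inputs for $n$ steps, from an initial state that may tend to infinity with $n$. They do not say whether two inputs can be confused forever.

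The purpose of this paper is to find out when this distinction matters. Theorem \ref{thA} shows that, for algebraic gains and for all but countably many real ones, injectivity with a noise margin forces a bounded delay exactly when $|a|$ is a Pisot or a Salem number. A variant with bounded initial states characterizes these numbers with no exception. Theorem \ref{thB} treats typical gains, with letters more than $|a|$ apart. We weight the orbits of the difference system and obtain a growth rate $\Lambda$, for which ULDI reads $\Lambda=0$. For almost every gain, $\Lambda<1$ already excludes all unbounded ambiguous trajectories, and gives a logarithmic delay at large states. For instance, with letters $0,\pm10.5$ and transcendental $a>1$ the system is ULI only for $a\le9.5$. It is injective for almost every $a\in\,]1,10.04[$, and for no $a>10.11$.

The first theorem uses classical facts of Pisot \cite{Pis} and Meyer \cite{Mey}, together with a construction of alphabets. The second is related to Mahler's problem of confining $\tau a^k$ to an arc modulo $1$ (see \cite{Mah,Boy,FLP,Dub,CYZ}). Here, however, the inputs steer the orbit and the arc changes at each step. We adapt the method of Hochman \cite{Hoc} and Shmerkin \cite{Shm} for self-similar measures, applying it to the number of ambiguous trajectories as a function of the positions of the quantizer thresholds. Lemma \ref{sums} is a version for trees of the flattening theorems of \cite{RS,Kha}, and the final covering is of Erd\H os--Kahane type (see \cite{PSS}).

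Section 2 states the problem and section 3 recalls the number theory we use. Section 4 proves the two theorems. Examples are in section 5, conclusions in section 6, and a list of notations in section 7.

\section{Statement of the problem}

We consider
\begin{equation}\label{sys}
x(k+1)=ax(k)+u(k),\qquad y(k)=\lfloor x(k)\rfloor,\qquad u(k)\in\U,
\end{equation}
where $A=|a|>1$ and $\U\subset\R$ is finite, with at least two letters. A \emph{gap} is the distance between two consecutive letters, and $v$ is the smallest gap. We write $\|t\|$ for the distance from $t$ to $\Z$, and $\T=\R/\Z$.

\begin{Definition}
Let $\rho\ge0$ and $1\le n\le\infty$. Two trajectories $x,x'$, with inputs $u,u'$, form a $\rho$-ambiguous pair of length $n$ if $u(0)\ne u'(0)$ and, for each finite $k\le n$, there is an integer $y(k)$ with
\[x(k),x'(k)\in[y(k)-\rho,\ y(k)+1+\rho[.\]
For $\rho=0$ we just say ambiguous. $\diamondsuit$
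\end{Definition}

\begin{Definition}
The system is left invertible (LI) if it has no infinite ambiguous pair. It is robustly LI if, for some $\rho>0$, it has no infinite $\rho$-ambiguous pair. It is ULI if the lengths of its ambiguous pairs are bounded. $\diamondsuit$
\end{Definition}

By time invariance, LI means that the output sequence determines the input sequence. Robust LI means that this remains true when a noise of size at most $\rho$ is added before quantization. ULI is the notion of \cite{DMB}, with outputs read from the instant at which the input acts. The waiting time of \cite{DMB} plays no role, since every state can be occupied at every time.

For a pair of trajectories put $z=x-x'$ and $p=(x+x'-1)/2$. Then
\begin{equation}\label{zp}
z(k+1)=az(k)+u(k)-u'(k),\qquad p(k+1)=ap(k)+b(k),
\end{equation}
where $b=(u+u'+a-1)/2$. The first equation is the \emph{difference system}. Along a $\rho$-ambiguous pair,
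\begin{equation}\label{window}
|z|<1+2\rho,\qquad \|p\|\le\frac{1-|z|}2+\rho.
\end{equation}
Conversely, $\|p\|<(1-|z|)/2$ implies $\lfloor x\rfloor=\lfloor x'\rfloor$.

The system is ULDI if and only if $v\ge A+1$, and then it is ULI \cite{DMB}. If $v<A$ it is not LI, because two states with the same output can be sent to the same point by different letters. So the range of interest is $A\le v<A+1$.

\begin{Definition}\label{defL}
Let $v>A$ and $\sigma\ge0$. Put $Z_\sigma=\{z:\ v-A-\sigma\le|z|\le1+\sigma\}$ and
\[S_n(\sigma)=\sum_{u,u'\in\U^n}\ \max\ \prod_{k=1}^n\big(1+\sigma-|z(k)|\big).\]
The maximum runs over the orbits $z(0),\dots,z(n)\in Z_\sigma$ of the difference system with inputs $u,u'$, and is $0$ if there is none. The sequence $S_n(\sigma)$ is submultiplicative. The ambiguity rate is
\[\Lambda=\Lambda(a,\U)=A\lim_{n\to\infty}S_n(0)^{1/n}.\quad\diamondsuit\]
\end{Definition}

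The factor $1-|z|$ is the probability that a randomly shifted quantizer does not separate two states at distance $|z|$.

\begin{Lemma}\label{switch}
Let $v>A$.
\begin{enumerate}[(a)]
\item An orbit of the difference system in $]-1,1[$ with $u(0)\ne u'(0)$ lies in $Z_0$.
\item Let $v\ge A+1/A$, $z\in Z_0$, $z^+=az+u-u'$ and $|z^+|<1$. Then $u,u'$ are consecutive letters, the numbers $u-u'$, $z^+$, $-az$ have the same sign, and $|u-u'|=A|z|+|z^+|$.
\end{enumerate}
\end{Lemma}

\pf (a) The first step gives $v<A+1$ and $|z(0)|>(v-1)/A\ge v-A$. A step with different letters ends with $|z|>v-A$. A step with equal letters increases $|z|$.

(b) Equal letters would give $|z^+|\ge A(v-A)\ge1$. Since $|u-u'|<A+1<2v$, the letters are consecutive. The number $u-u'=z^+-az$ is larger in modulus than both summands, so they both have its sign. \fin

\begin{Lemma}\label{orbits}
Let $\epsilon=1-v/(A+1)>0$, and let $\B$ be the set of values of $b$ for which $u-u'=v$. Call $\B$-orbit a solution of $p(k+1)=ap(k)+b(k)$ with $b(k)\in\B$.
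\begin{enumerate}[(a)]
\item Every $\B$-orbit comes from a pair with $|u-u'|\equiv v$ and $|z|\equiv1-\epsilon$. If $\|p(k)\|<\epsilon/2$ for $k\le n$, this pair is ambiguous of length $n$.
\item Suppose that $v\ge(1+2\rho)(A+1/A)$ and that no gap lies in $]v,(1+2\rho)(A+1)[$. Then every infinite $\rho$-ambiguous pair has $|u-u'|\equiv v$ and $|z|\equiv1-\epsilon$. So it gives a $\B$-orbit with $\|p(k)\|\le\epsilon/2+\rho$ for all $k$.
\end{enumerate}
\end{Lemma}

\pf (a) Take $z(k)=(-a/A)^k(1-\epsilon)$, so that $|z(k+1)-az(k)|=v$.

(b) Apply Lemma \ref{switch} to $z/(1+2\rho)$ and $\U/(1+2\rho)$. It gives $|u(k)-u'(k)|=v=A|z(k)|+|z(k+1)|$ for all $k$. The only bounded solution is $|z|\equiv v/(A+1)$. \fin

\begin{Remark}\label{design}
Any nonempty finite set with mutual distances greater than $3(A+1)$ occurs as $\B$: take the letters $b+(1-a)/2\pm(A+1)(1-\epsilon)/2$, $b\in\B$. The hypotheses of (b) hold when $\rho\le\epsilon$ and $\epsilon$ is small in terms of $a$. $\diamondsuit$
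\end{Remark}

\begin{Proposition}\label{formula}
Let $v>A$. Then $\Lambda=0$ if and only if the system is ULDI. If $v\ge A+1/A$ and $g_1,\dots,g_j$ are the gaps smaller than $A+1$, listed with multiplicity, then
\[\Lambda\le A\sum_{i=1}^j\Big(1-\frac{g_i}{A+1}\Big),\]
with equality when the $g_i$ are equal.
\end{Proposition}

\pf If $v\ge A+1$, then $Z_0\subset\{\pm1\}$ and $S_n(0)=0$. Otherwise Lemma \ref{orbits}(a) gives $S_n(0)\ge(|\B|\epsilon)^n$.

Let $v\ge A+1/A$. By Lemma \ref{switch}(b), a nonzero term of $S_n(0)$ is determined by one sign and by the sequence of gaps $g_{i(k)}$ that it uses. With $\epsilon_k=1-|z(k)|$, the inequality between the means gives
\[\epsilon_k^{A/(A+1)}\epsilon_{k+1}^{1/(A+1)}\le\frac{A\epsilon_k+\epsilon_{k+1}}{A+1}=1-\frac{g_{i(k)}}{A+1}.\]
Multiply over $1\le k<n$, use $\epsilon_k\le1$, and sum. \fin

\begin{Problem}
For which gains does left invertibility imply ULI? For a typical gain, how far beyond ULDI does left invertibility persist? $\diamondsuit$
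\end{Problem}

\section{Mathematical background}

If $a$ is algebraic, $P_a(t)=\alpha_0+\dots+\alpha_Kt^K$ denotes its primitive minimal polynomial in $\Z[t]$.

\begin{Theorem}[Kronecker, see \cite{Cas}]\label{kron}
Let $\zeta_0,\zeta_1,\ldots\in\R$. Suppose that $a$ is transcendental, or that $\sum_j\alpha_j\zeta_{k+j}\in\Z$ for all $k$. Then for all $n$ and $\delta>0$ there is $\tau\in\R$ with $\|\tau a^k-\zeta_k\|<\delta$ for $0\le k\le n$. $\diamondsuit$
\end{Theorem}

Here we used Gauss's lemma: the integer relations among the powers of $a$ are the multiples of $P_a$.

\begin{Definition}
The number $A>1$ is a Pisot or a Salem number if it is an algebraic integer whose other conjugates have modulus at most $1$. Rational integers are included. Put
\[\Gamma_\delta=\{\tau\in\R:\ \|\tau a^k\|\le\delta\text{ for all }k\ge0\}.\]
We call $a$ rigid if $\Gamma_\delta=\{0\}$ for some $\delta>0$. $\diamondsuit$
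\end{Definition}

The following facts are classical \cite{Pis,Mey}. A set is relatively dense if it meets every interval of some fixed length.

\begin{Lemma}\label{gamma}
\begin{enumerate}[(a)]
\item If $A$ is Pisot or Salem, every $\Gamma_\delta$ is relatively dense.
\item Every other algebraic $a$ with $|a|>1$ is rigid.
\item All but countably many $a$ with $|a|>1$ are rigid.
\item If $a$ is transcendental and $4\delta A<1$, then $\Gamma_\delta$ is not relatively dense.
\end{enumerate}
\end{Lemma}

\pf (a) The set of $\tau$ with $\|\tau a^k\|\le\delta'$ for $0\le k<K$ is relatively dense, by almost periodicity. Extend the $K$ nearest integers to an integer sequence $n_k$ obeying the recurrence of $P_a$. Then $n_k-\tau a^k=\sum_i\gamma_ia_i^k$, where $a_1=a,a_2,\dots,a_K$ are the conjugates, $\gamma_i=O(\delta')$, and $\gamma_1$ is real. Hence $\tau+\gamma_1\in\Gamma_\delta$ if $\delta'$ is small.

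(b) For $\tau\ne0$ one has $\limsup\|\tau a^k\|\ge1/\sum|\alpha_j|$; see \cite{Dub} or \cite[Corollary 1.7]{CYZ}.

(c) Let $0\ne\tau\in\Gamma_\delta$ with $2\delta(A+1)^2<1$. The integers $n_k$ nearest to $\tau a^k$ satisfy $|n_{k+2}-n_{k+1}^2/n_k|<1/2$ for large $k$. So two integers determine $a=\lim n_{k+1}/n_k$.

(d) Points within $\delta A^{-n}$ of $\Gamma_\delta$ satisfy $\|\tau a^k\|\le2\delta$ for $0\le k\le n$. By Weyl's theorem these conditions define a set of density $(4\delta)^{n+1}=o(A^{-n})$. Relative density would give a lower bound of order $A^{-n}$. \fin

\begin{Definition}
We call $a$ separated if for every $H$ there is $\Theta>1$ such that $|P(a)|\ge\Theta^{-n}$ for all $n\ge1$ and all nonzero $P\in\Z[t]$ of degree at most $n$ and height at most $H$. $\diamondsuit$
\end{Definition}

\begin{Lemma}[cf.\ \cite{Hoc}]\label{sep}
The numbers with $|a|>1$ that are not separated form a set of Hausdorff dimension $0$.
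\end{Lemma}

\pf Fix $H$ and $1<A_0<A_1$, and consider transcendental $a$ with $|a|\ge A_1$. By Jensen's formula for the reversed polynomial, the number of roots of $P$ of modulus at least $A_0$ is bounded in terms of $H$ and $A_0$. The other roots are at distance at least $A_1-A_0$ from $a$. So if the condition fails for $H$, then for every $\Theta$ and infinitely many $n$ the number $a$ is within $\Theta^{-n}$ of a root of such a $P$. There are at most $n(2H+1)^{n+1}$ of these roots. \fin

We also use Esseen's inequality \cite{Ess}: for $t_0>0$ and a random vector $\xi$ in $\R^d$,
\begin{equation}\label{esseen}
\sup_x\ \mathbb P\big(\xi\in x+[0,1]^d\big)\le C(d,t_0)\int_{|t|\le t_0}\big|\E e^{i\langle t,\xi\rangle}\big|\,dt.
\end{equation}

\section{LI: the number theoretic approach}

We first show that a Pisot or Salem gain lets us bring long ambiguous pairs back to a bounded set. For rigid gains we build alphabets for which this is impossible. Finally we count the ambiguous pairs as the gain varies.

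\subsection{Pisot and Salem $a$}

\begin{Proposition}\label{PS}
Let $A$ be Pisot or Salem and $\rho>0$. There is $R=R(a,\rho)$ such that every system of gain $a$ which is not ULI has an infinite $\rho$-ambiguous pair starting in $[-R,R]$.
\end{Proposition}

\pf Take an ambiguous pair of each finite length. Adding $\tau a^k$ to both trajectories does not change the inputs. By Lemma \ref{gamma}(a) we can choose $\tau\in\Gamma_{\rho/2}$ so that the new initial states lie in an interval $[-R,R]$ depending only on $a$ and $\rho$. At each time the two new states lie in a common interval $[y-\rho/2,\,y+1+\rho/2]$ with $y\in\Z$, which is a closed condition. Along a subsequence the initial states converge and each input symbol becomes constant. The limit is the required pair. \fin

\subsection{Rigid $a$}

\begin{Proposition}\label{rigid}
If $a$ is rigid, there is an alphabet for which the system is robustly LI but not ULI.
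\end{Proposition}

\pf We use Remark \ref{design} with $\epsilon$ small and $\rho=\epsilon/10$. By Lemma \ref{orbits} it suffices to choose $\B$ with two properties. There must be arbitrarily long $\B$-orbits with $\|p(k)\|<\epsilon/2$, and no infinite one with $\|p(k)\|\le3\epsilon/5$.

\emph{Case 1: $a$ is transcendental, or $|P_a(1)|\ge2$.} Put $\ell=2$ or $\ell=|P_a(1)|$ respectively, and $\B=\{(a-1)/\ell\}$. The orbits are $p(k)=\tau a^k-1/\ell$, and Theorem \ref{kron} gives the long ones. An infinite one has $\ell\tau\in\Gamma_{\ell\epsilon}=\{0\}$. Then $\|p(k)\|=1/\ell$, which is too large.

\emph{Case 2: $a$ has degree $K\ge2$.} Take a prime $\ell\nmid\alpha_0\alpha_K$. The recurrence of $P_a$ is invertible modulo $\ell$, so it has a nonzero periodic solution, of period $h$ say. Dividing by $\ell$ and choosing representatives, we get pairwise distinct numbers $\zeta_i\in\ell^{-1}\Z$, $i\in\Z/h\Z$, not all integers, with $\sum_j\alpha_j\zeta_{i+j}\in\Z$. The numbers $b_i=a\zeta_i-\zeta_{i+1}$ are distinct, because $a$ is irrational. After multiplying the $\zeta_i$ by a large integer congruent to $1$ modulo $\ell$, they are far enough apart to form $\B$. Theorem \ref{kron} gives long orbits $p(k)=\tau a^k-\zeta_k$.

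Consider an infinite orbit, with $b(k)=b_{i(k)}$, and put $w(k)=p(k)+\zeta_{i(k)}$. Then
\[w(k+1)=aw(k)+\Delta(k),\qquad\Delta(k)=\zeta_{i(k+1)}-\zeta_{i(k)+1}.\]
Writing $P_a(t)=(t-a)\sum_{j<K}\gamma_jt^j$, we obtain
\[\sum_{j\le K}\alpha_jw(k+j)=\sum_{j<K}\gamma_j\Delta(k+j).\]
The left side is within $\epsilon\sum|\alpha_j|$ of $\ell^{-1}\Z$. The right side ranges in a finite set independent of $\epsilon$, so it is rational when $\epsilon$ is small. Since $\gamma_j=\sum_{i>j}\alpha_ia^{i-j-1}$, the coefficient of $a^{K-1}$ on the right is $\alpha_K\Delta(k)$. Hence $\Delta(k)=0$ for all $k$.

It follows that $i(k+1)=i(k)+1$ and $w(k)=\tau a^k$, with $\ell\tau\in\Gamma_{\ell\epsilon}=\{0\}$. Thus $-p(k)$ runs through all the $\zeta_i$. One of them is at distance at least $1/\ell$ from $\Z$, a contradiction.

\emph{Case 3: $a=(h+1)/h$ with an integer $h\ge2$.} This is the only case left. Put $\ell=2h+1$, $\zeta=2+1/\ell$, $\zeta'=\zeta+2\epsilon/5$ and $\B=\{\pm(a+1)\zeta'\}$. Theorem \ref{kron} applies to $\zeta_k=(-1)^k\zeta$, and gives long orbits $p(k)=\tau a^k-(-1)^k\zeta'$.

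Consider an infinite orbit, with $b(k)=\iota_k(a+1)\zeta'$ and $\iota_k=\pm1$. Let $\phi(k)$ be $p(k)$ minus its nearest integer. The number $h\phi(k+1)-(h+1)\phi(k)-2\iota_k\ell\epsilon/5$ is an integer and is small, so it vanishes:
\[\phi(k+1)-a\phi(k)=2\iota_k(a+1)\epsilon/5.\]
As $|\phi|\le3\epsilon/5$ and $a<2$, both $\phi(k+1)$ and $-\phi(k)$ have the sign $\iota_k$. So the signs alternate and $p(k)=\tau a^k-\iota_k\zeta'$, with $\ell\tau\in\Gamma_{\ell\epsilon}=\{0\}$. Then $\|p(k)\|=\|\zeta'\|$, which is too large. \fin

\begin{Theorem}\label{thA}
Let $|a|>1$. The following are equivalent.
\begin{enumerate}[(i)]
\item $|a|$ is a Pisot or a Salem number.
\item For every $\rho>0$ there is $R$ such that, whatever the alphabet, a system of gain $a$ with no infinite $\rho$-ambiguous pair starting in $[-R,R]$ is ULI.
\end{enumerate}
Unless $a$ belongs to the at most countable set of transcendental numbers that are not rigid, they are also equivalent to
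\begin{enumerate}[(i)]\setcounter{enumi}{2}
\item every robustly LI system of gain $a$ is ULI.
\end{enumerate}
\end{Theorem}

\pf Proposition \ref{PS} shows that (i) implies (ii), and (ii) clearly implies (iii). For rigid $a$, (iii) fails by Proposition \ref{rigid}. By Lemma \ref{gamma}(b),(c), it remains to show that (ii) fails for every transcendental $a$.

Suppose that it holds. Take $\rho=\epsilon$ small, $j\in\Z$, and $\B=\{(a-1)j\}$. The orbits are $p(k)=\tau a^k-j$, and the system is not ULI by Theorem \ref{kron}. So (ii) and Lemma \ref{orbits}(b) give $\tau\in\Gamma_{2\epsilon}$ with $|\tau-j|\le R+1$. As $j$ is arbitrary, this contradicts Lemma \ref{gamma}(d). \fin

\begin{Remark}
The exception in (iii) reflects the Pisot--Vijayaraghavan problem. Suppose that $a$ is transcendental and that some sequence $\tau a^k$ converges modulo $1$ to an irrational number. If $v<A+1$, pick $b\in\B$. For suitable integers $j,k_0$, the orbit $j\tau a^{k_0+k}+b/(1-a)$ stays as close to $\Z$ as we like. So the system is not LI, and (iii) holds. Such an $a$ would be a transcendental number with $\|\tau(a-1)a^k\|\to0$, and we know no way to exclude it. $\diamondsuit$
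\end{Remark}

\subsection{Almost every $a$}

\textbf{Notations:} Until Theorem \ref{thB}, the gain $a$ is fixed and separated, $1<A<v$, and $\Lambda<\Lambda'<1$. For fixed $n$, compactness gives $S_n(\sigma)\to S_n(0)$ as $\sigma\to0$. By submultiplicativity we can fix $\sigma_0\in\,]0,1[$ with
\begin{equation}\label{sigma0}
A^nS_n(5\sigma_0)=O(\Lambda'^{\,n}).
\end{equation}
Always $0<\sigma<\sigma_0$, and constants may depend on $a,\U,\Lambda',\sigma$.

We use two linear models, in $\R^d$ with $d=1$ and $d=2$:
\[X(k+1)=JX(k)+b(k)e_1,\qquad J=(a)\quad\text{or}\quad J=a\begin{pmatrix}1&1\\0&1\end{pmatrix}.\]
They are coupled to the difference system through the inputs, as in \eqref{zp}. For $d=2$, an initial second coordinate $\beta$ adds $k\beta a^k$ to the first coordinate $X_1(k)$. This will represent a small change of the gain. The operator norms satisfy $|J^{\pm k}|\le(k+1)A^{\pm k}$. Since the inputs are bounded, there is $D$ such that every orbit satisfies
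\begin{equation}\label{D}
\big|J^{j-m}\lfloor X(m)\rfloor-X(j)\big|\le D-2\qquad(0\le j\le m).
\end{equation}
Integer parts are taken componentwise, and we call $\lfloor X\rfloor$ the \emph{cell} of $X$.

Let $c\in\T^n$. An orbit of length $n$ is \emph{admissible} for $c$ if $X(0)\in[0,1]^d$, all $z(k)$ lie in $Z_\sigma$, and
\[\|X_1(k)+c_k\|\le\frac{1+\sigma-|z(k)|}2\qquad(1\le k\le n).\]
Let $T_n(c)\subset\Z^d$ be the set of final cells of these orbits, and $N_n(c)=|T_n(c)|$. For $Y\in\Z^d$ put $s(Y)=((J^kY)_1)_{k\ge1}$. Restarting an orbit at time $m$, we get
\begin{equation}\label{split}
T_{m+n}(c,c')\subset\bigcup_{Y\in T_m(c)}\Big(\lfloor J^nY\rfloor+T_n(c'+s(Y))+\{0,1\}^d\Big).
\end{equation}
Let $\|\cdot\|_q$ be the norm of $L^q(\T^n)$, and $\|\cdot\|_\infty$ the supremum over all $c$. By \eqref{split} and Minkowski's inequality, $4\|N_n\|_q$ is submultiplicative. So the limits
\[\lambda_q^{(d)}(\sigma)=\lim_{n\to\infty}\|N_n\|_q^{1/n}\qquad(1\le q\le\infty)\]
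exist, and they are nondecreasing in $\sigma$. We put $\nu=A^{d-1}\Lambda'$. Our aim is to prove that $\lambda_\infty^{(d)}(\sigma)\le\max\{1,\nu\}$. We begin with an average bound.

\begin{Lemma}\label{mean}
There are $C$ and $\Theta>1$ such that, for all large $n$, all $c\in\T^n$ and all $R\ge\Theta^n$,
\[\sum_{Y\in\Z^d,\ |Y|\le R}N_n(c+s(Y))\le CR^d\nu^n.\]
\end{Lemma}

\pf Choose $n_0$ with $4|J^{-i}|\le\sigma$ for $i\ge n_0$. For each pair of input words that has an orbit of the difference system in $Z_\sigma$, fix one such orbit $\bar z$. Any other one satisfies $|z(k)-\bar z(k)|\le\sigma$ for $k\le n-n_0$.

Take an orbit admissible for $c+s(Y)$. Let its final point vary in its cell, run it backwards with the same inputs, and add $Y$ to the initial point. We obtain a set of initial points of measure $A^{-dn}$ in $Y+[-1,2]^d$, whose orbits satisfy
\begin{equation}\label{arcs}
\|X_1(k)+c_k\|\le\frac{1+4\sigma-|\bar z(k)|}2\qquad(1\le k\le n-n_0).
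\end{equation}
For given $Y$ and given inputs, different cells give disjoint sets. Hence the sum in the statement is at most $9A^{dn}$ times the sum, over the pairs of words, of the measure of the set of $X(0)\in[-3R,3R]^d$ satisfying \eqref{arcs}.

Majorize the indicator of the $k$-th arc in \eqref{arcs} by a trigonometric polynomial of degree at most $H=H(\sigma)$ and mean at most $1+5\sigma-|\bar z(k)|$. As a function of $X_1(0)$, the product of these polynomials has frequencies $P(a)$, with $P$ of degree at most $n$ and height at most $H$. For $P\ne0$, separation gives $|P(a)|\ge\Theta^{-n}\ge1/R$.

Majorize the indicator of $[-3R,3R]$ by a Fej\'er kernel of integral $O(R)$ whose Fourier transform vanishes outside $]-1/R,1/R[$. On integrating in $X_1(0)$, only the constant term of the product survives. The total is therefore $O\big(R^dA^{dn}S_{n-n_0}(5\sigma)\big)$, and \eqref{sigma0} concludes. \fin

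\begin{Lemma}\label{lines}
Let $d=1$, or let $d=2$ and $\lambda^{(1)}_\infty(2\sigma)\le1$. Let $D_0,\theta>0$. For all large $L$, all $c$ and every affine hyperplane $\Pi\subset\R^d$, at most $e^{\theta L}$ points of $T_L(c)$ lie within $D_0$ of $\Pi$.
\end{Lemma}

\pf For $d=1$ a hyperplane is a point, so let $d=2$. By \eqref{D}, the orbits to be counted have $X(j)$ within $D_1$ of the line $\Pi_j=J^{j-L}\Pi$, where $D_1$ does not depend on $L$. The slope of $\Pi_j$ is either always $0$, or $1/(j-j_0)$ for some real $j_0$.

Cut time into blocks of a large fixed length $k$. Given the cell at the start of a block, the point at its end lies in a set of diameter at most $C_k$, where $C_k\ge1$. For all but $O_k(1)$ blocks, the line at the end of the block has slope at most $1/C_k$ in modulus. In such a block the final second coordinate lies in an interval of length $4D_1+1$. So the initial second coordinate $\beta$ lies in one of $O(k)$ intervals of length $\sigma A^{-k}/(2k)$.

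On each of these intervals, the terms $i\beta a^i$ with $i\le k$ vary by at most $\sigma/2$. Subtract them, and the contribution of the initial cell, from the first coordinate. What remains is an orbit of the model with $d=1$ and parameter $2\sigma$, admissible for one fixed sequence of offsets. Its final cell determines that of $X$ up to $O(1)$ choices. By hypothesis, if $k$ is large there are at most $e^{\theta k/2}$ final cells for the block in all. The total count is $O_k(e^{\theta L/2})$. \fin

The next lemma says that a set of cells of almost maximal size has almost uniformly spread sums.

\begin{Lemma}\label{sums}
Assume the hypothesis of Lemma \ref{lines}, and $\lambda=\lambda^{(d)}_\infty(\sigma)>1$. For every $\gamma>0$ there are $\theta>0$, an integer $L$ and an even integer $r$ with the following property. If $m$ is a large multiple of $L$, every $T\subset T_m(c)$ with $|T|\ge\lambda^me^{-\theta m}$ has a nonempty subset $T'$ such that, for $Y_1,\dots,Y_r$ independent and uniform on $T'$,
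\[\max_{Y}\ \mathbb P\big(Y_1-Y_2+\dots-Y_r=Y\big)\le A^{-dm}e^{\gamma m}.\]
\end{Lemma}

\pf We take $\theta$ small, then $L$ large, then a large multiple $k$ of $L$, and we put $r=2\lceil A^{2k}\rceil$. In this proof $C$ does not depend on $k$ or $m$.

\emph{A regular tree.} For each point of $T$ choose an admissible orbit ending in that cell, and record its cells at times $L,2L,\dots,m$. These sequences form a tree, with root $0$ and with $T$ as its set of leaves. By \eqref{split} and Lemma \ref{lines}, a node has at most $(\lambda e^\theta)^L$ children, and at most $e^{\theta L}$ of them lie within $D+1$ of any hyperplane. By \eqref{D}, if $Y$ is a leaf below a node of time $t$, then $J^{t-m}Y$ is within $D$ of the cell of that node.

Prune the tree from the leaves upwards. At each level group the nodes by the integer part of $\log_2$ of their number of children, keep the group with most leaves, and cut the number of children down to that power of $2$. Each level costs a factor $O(L)\le e^{\theta L}$. We are left with a set $T'$ of at least $\lambda^me^{-2\theta m}$ leaves, in a tree where all nodes of time $t$ have the same number $R_t$ of children.

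Call $t$ \emph{good} if $R_t\ge2e^{\theta L}$. Since $\prod R_t=|T'|$, the proportion of times that are not good is at most $\kappa=4\theta/\log\lambda$. By averaging, there is a multiple $t_0<k$ of $L$ such that at most $\kappa m/k$ of the times $t_0,t_0+k,t_0+2k,\dots$ below $m$ are not good.

\emph{One step.} Let $S$ be the alternating sum, and let $\F_t$ be generated by the $r$ paths up to time $t$. Fix $Y$ and put
\[W_t=r^{-1/2}J^{t-m}\big(\E[S\mid\F_t]-Y\big).\]
Then $W_{t+k}=J^k(W_t+r^{-1/2}\xi)$. Given $\F_t$, the vector $\xi$ is a sum of $r$ independent centred vectors $\xi_i$ with $|\xi_i|\le2D$. For large $k$ we have $|J^kx|\ge|x|/\theta$ for all $x$. So Hoeffding's inequality gives
\begin{equation}\label{tail}
\E\big[e^{-|W_{t+k}|}\mid\F_t\big]\le e^{-|W_t|/\theta}\,\E\big[e^{|\xi|/(\theta\sqrt r)}\mid\F_t\big]\le Ce^{-|W_t|/\theta}.
\end{equation}

Suppose that $t$ is good. Up to a sign and a translation, $J^L\xi_i$ is within $D$ of a uniformly chosen child. So, with probability at least $1/2$, it is at distance at least $1$ from any given hyperplane. Hence $\xi_i$ has variance at least $1/C$ in every direction. Being bounded, it has a characteristic function of modulus at most $e^{-|\omega|^2/C}$ for $|\omega|\le1/C$. By \eqref{esseen}, $\xi$ lies in any unit cube with conditional probability at most $Cr^{-d/2}\le CA^{-dk}$. Also $|W_{t+k}|\ge|\sqrt r\,W_t+\xi|/(2k+2)$. Summing over the cubes,
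\begin{equation}\label{spread}
\E\big[e^{-|W_{t+k}|}\mid\F_t\big]\le Ck^dA^{-dk}.
\end{equation}

\emph{Iteration.} By \eqref{tail}, the conditional expectation is always at most $Ce^{-|W_t|}$. At good times, the geometric mean of \eqref{tail} and \eqref{spread} with weights $\theta$ and $1-\theta$ improves this to $C(k^dA^{-dk})^{1-\theta}e^{-|W_t|}$. Iterate from $t_0$ to the last time $t_1\le m$ of the progression. At least $(1-\kappa)m/k-2$ of the steps are good. On the event $S=Y$ we have $|W_{t_1}|\le2D\sqrt r$. Therefore
\[\mathbb P(S=Y)\le O_k(1)\Big[C^{1/k}\big(k^{d/k}A^{-d}\big)^{(1-\theta)(1-\kappa)}\Big]^m.\]
This is the claimed bound if $\theta$ is small and $k,m$ are large. \fin

\begin{Proposition}\label{worst}
For $d=1,2$ and $\sigma<\sigma_0/d$, we have $\lambda^{(d)}_\infty(\sigma)\le\max\{1,A^{d-1}\Lambda'\}$.
\end{Proposition}

\pf We treat $d=1$ first, which provides the hypothesis of Lemma \ref{lines} for $d=2$. We drop the superscript $d$. By monotonicity we may assume that $\lambda_\infty$ is continuous at $\sigma$.

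If $\sigma'<\sigma$, an orbit admissible for $c$ with parameter $\sigma'$ is admissible, with parameter $\sigma$, for all points of a cube of side $\sigma-\sigma'$ centred at $c$. So $\lambda_q(\sigma)\ge(\sigma-\sigma')^{1/q}\lambda_\infty(\sigma')$. It follows that $\lambda_q:=\lambda_q(\sigma)$ tends to $\lambda:=\lambda_\infty(\sigma)$ as $q\to\infty$.

Suppose that $\lambda>\max\{1,\nu\}$, and make the following choices in order.
\begin{itemize}
\item Take $\lambda_*\in\,]\nu,\lambda[$, and an integer $M$ with $A^M\ge\Theta$, where $\Theta$ comes from Lemma \ref{mean}.
\item Take $\gamma>0$ with $e^{\gamma M}\nu<\lambda_*$, and $\theta,L,r$ from Lemma \ref{sums}.
\item Take $q>2$ with $\lambda_q>\max\{\lambda_*,\lambda e^{-\theta}\}$.
\end{itemize}
Let $n\to\infty$ through multiples of $L$, and put $m=Mn$.

\emph{Almost equality in Minkowski's inequality.} Put
\[E=\{N_n\ge\lambda_*^n\},\qquad f=\frac{N_n\mathbf 1_E}{\|N_n\|_q},\qquad\Phi(c)=\Big\|\sum_{Y\in T_m(c)}f(\cdot+s(Y))\Big\|_q.\]
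By \eqref{split},
\[\|N_{m+n}\|_q\le4\|N_n\|_q\|\Phi\|_q+4\lambda_*^n\|N_m\|_q.\]
Since $\|N_j\|_q=\lambda_q^je^{o(j)}$ and $\lambda_*<\lambda_q$, we get $\|\Phi\|_q=4\eta\|N_m\|_q$ with $\eta\ge e^{-o(n)}$. Hence some $c$ satisfies $\Phi(c)\ge2\eta\big(N_m(c)+\|N_m\|_q\big)$.

Fix this $c$, and let $q'$ be the exponent conjugate to $q$. By duality there is $g\ge0$, with $\|g\|_{q'}=1$, such that
\[\sum_{Y\in T_m(c)}\langle g,f(\cdot+s(Y))\rangle=\Phi(c).\]
Each term is at most $1$. So the set $T$ of those $Y$ whose term is at least $\eta$ has
\[|T|\ge\Phi(c)-\eta N_m(c)\ge2\eta\|N_m\|_q\ge\lambda^me^{-\theta m}\]
for large $n$. Let $T'\subset T$ be given by Lemma \ref{sums}.

\emph{Passing to sums.} Put $F=f^{q/2}$ and $G=g^{q'/2}$, so that $\|F\|_2\le1=\|G\|_2$. H\"older's inequality, applied to $gf=(GF)^{2/q}(G^2)^{1-2/q}$ and to its versions with $f$ translated, gives $\langle G,F(\cdot+s(Y))\rangle\ge\eta^{q/2}$ for $Y\in T'$.

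Let $Q$ be the average of the translations by $s(Y)$, $Y\in T'$. Then $\|QF\|_2\ge\eta^{q/2}$. The spectral theorem and Jensen's inequality give
\[\E\,\langle F,F(\cdot+s(S))\rangle=\langle F,(Q^*Q)^{r/2}F\rangle\ge\|QF\|_2^r\ge e^{-o(n)},\]
where $S$ is the alternating sum of Lemma \ref{sums}. By \eqref{D}, $|S|\le R:=rD(m+1)A^m$. So that lemma yields
\begin{equation}\label{lower}
\sum_{|Y|\le R}\langle F,F(\cdot+s(Y))\rangle\ge A^{dm}e^{-\gamma m-o(n)}.
\end{equation}

\emph{The contradiction.} Since $F$ vanishes outside $E$,
\[2F(w)F(w')\le F(w)^2\mathbf 1_E(w')+F(w')^2\mathbf 1_E(w).\]
Also $R\ge\Theta^n$. By Lemma \ref{mean}, the left side of \eqref{lower} is therefore at most
\[\sup_w\ \#\{|Y|\le R:\ w+s(Y)\in E\}\le CR^d(\nu/\lambda_*)^n=A^{dm}e^{o(n)}(\nu/\lambda_*)^n.\]
This contradicts $e^{\gamma M}\nu<\lambda_*$. \fin

\begin{Theorem}\label{thB}
Fix $\U$. For almost every $a$ with $1<|a|<v$ and $\Lambda(a,\U)<1$, the following hold.
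\begin{enumerate}[(i)]
\item There is $C$ such that, whenever $|y(0)|\ge C$, the outputs $y(k)$ with $k\le C\log|y(0)|$ determine $u(0)$.
\item Every infinite ambiguous pair is bounded. Thus the system is LI if and only if it is LI on bounded trajectories.
\end{enumerate}
Moreover, for $0\le\kappa<1$, the gains with $1<|a|<v$ and $\Lambda(a,\U)\le|a|^{\kappa-1}$ for which (ii) fails form a set of Hausdorff dimension at most $\kappa$.
\end{Theorem}

\pf Let $a$ be separated with $\Lambda<1$, and let $\max\{1,A\Lambda\}<\mu<A$. By Proposition \ref{worst} with $d=2$, there are $\sigma$ and $L$ with
\[(6A+9)\|N_L\|_\infty\le\mu^L/2,\qquad \mu^L>2.\]
Take an interval $I$ around $a$ that is small, and a number $y_*$ that is large, in terms of $\sigma$ and $L$.

For $a'\in I$, call a solution of \eqref{zp} with gain $a'$ \emph{confined} if $|z|\ge v-|a'|$ and $\|p\|\le(1-|z|)/2$ at all times. By \eqref{window} and Lemma \ref{switch}(a), every piece of an ambiguous pair is confined. A \emph{box} is a pair $(y,I')$, where $y\in\Z$, $|y|\ge y_*$, and $I'\subset I$ is an interval of length at most $1/|y|$. A solution is in this box at time $k$ if $\lfloor p(k)\rfloor=y$ and its gain lies in $I'$.

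We claim that the confined solutions starting in a given box are, after $L$ steps, in one of at most $\mu^L/2$ boxes $(y',I'')$, each with $|y'|\ge A^L|y|/2$.

Choose the endpoint $a_1$ of $I'$ for which the gains in $I'$ can be written $a'=a_1(1+\beta/y)$ with $\beta\in[0,1]$. For $k\le L$,
\[ya'^{\,k}=ya_1^k+k\beta a_1^k+O_L(1/|y|).\]
Compare the solution with the orbit of the model of gain $a$ that has the same inputs, the same $z(0)$, and $X(0)=(p(0)-y,\beta)$. For $k\le L$, the two values of $z(k)$ differ by at most $\sigma/4$, and
\[|p(k)-X_1(k)-ya_1^k|\le\sigma/4.\]
So the model orbit is admissible for $c_k=ya_1^k$, which depends only on the box.

Its final cell leaves at most three values for $y'=\lfloor p(L)\rfloor$, and $A^L|y|/2\le|y'|\le2A^L|y|$. The same cell confines $\beta$ to an interval of length $A^{-L}$. It therefore confines $a'$ to an interval of length at most $2(A+1)/|y'|$. So each cell accounts for at most $3(2A+3)$ boxes, and the claim follows.

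Fix $y$ with $|y|\ge y_*$ and iterate. The gains $a'\in I$ having a confined solution of length $iL$ with $\lfloor p(0)\rfloor=y$ are covered by
\begin{equation}\label{cover}
O\big(|y|(\mu^L/2)^i\big)\quad\text{intervals of length at most}\quad(A^L/2)^{-i}/|y|.
\end{equation}
Their measure is $O\big((\mu/A)^{iL}\big)$. Choose $i$ of order $\log|y|$ so that this is $O(y^{-2})$, and apply the Borel--Cantelli lemma. For almost every $a'\in I$, all but finitely many $y$ start no confined solution of length $C\log|y|$. This gives (i). Applied to the tails of an infinite ambiguous pair, it shows that $\lfloor p(k)\rfloor$ takes finitely many values, which gives (ii).

Letting $i\to\infty$ in \eqref{cover}, we also see that the gains in $I$ violating (ii) have dimension at most $\log\mu/\log A$. If $\Lambda\le A^{\kappa-1}$, we may take $\mu=A^{\kappa'}$ for any $\kappa'\in\,]\kappa,1[$. Countably many of the intervals $I$ cover the separated gains under consideration, and Lemma \ref{sep} disposes of the others. \fin

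Proposition \ref{formula} turns this into an explicit test.

\begin{Corollary}\label{kraft}
Fix $\U$. Conclusions (i) and (ii) of Theorem \ref{thB} hold for almost every $a$ such that $|a|>1$, $v\ge|a|+1/|a|$ and
\[\sum_{\text{gaps }g}\max\{0,\ |a|+1-g\}<1+\frac1{|a|}.\quad\diamondsuit\]
\end{Corollary}

The ULDI test of \cite{DMB} asks that this sum be $0$.

\section{Examples}

\begin{Example}\label{three}
\upshape
Take the alphabet of \cite[Example 1]{DMB} with three letters, $\U=\{-\delta,0,\delta\}$, where $\delta\in\mathbb N+1/2$ and $a>1$. Put $\epsilon=1-\delta/(a+1)$. If $a+1/a\le\delta<a+1$, then $\Lambda=2a\epsilon$ by Proposition \ref{formula}.

Suppose that $2(a-1)\epsilon>1$, and choose $\epsilon'<\epsilon$ with $2(a-1)\epsilon'\ge1$. The set $\B+\Z$ is a coset of $\frac12\Z$. So for each integer $n$ there are $b\in\B$ and $n'\in\Z$ with $|an+b-n'|\le1/4$. The map $p\mapsto ap+b$ then sends $[n-\epsilon'/2,n+\epsilon'/2]$ onto an interval containing $[n'-\epsilon'/2,n'+\epsilon'/2]$. As in \cite{Tij}, nested intervals give an infinite $\B$-orbit, and so an infinite ambiguous pair, with any prescribed initial output.

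For large $\delta$, this happens on an interval of gains on which $\Lambda$ is as close to $a/(a-1)$ as we like. Hence the bound $\Lambda<1$ in Theorem \ref{thB} cannot be replaced by a larger constant.

Now let $\delta=10.5$. The system is ULDI for $a\le9.5$, and it is not ULI for any larger transcendental gain. For $9.5<a<5+\sqrt{25.5}=10.049\ldots$ we have $\Lambda<1$.

In this range there is no bounded infinite ambiguous pair. By Lemma \ref{orbits}(b) its midpoint would move by inputs $\pm\delta/2$, so it would have modulus at most $\delta/(2(a-1))<1$. The outputs would then lie in $\{-1,0\}$. But, as $a<\delta$, a transition between two such outputs determines the input.

So the system is LI for almost every $a\in\,]1,10.049[$. By the covering argument, it is not LI for any $a>(11+\sqrt{85})/2=10.109\ldots$ $\diamondsuit$
\end{Example}

\begin{Example}
\upshape
Let $a=5/3$ and $\U=\{\pm5/4\}$, so that $\epsilon=1/16$. By Lemma \ref{orbits}(b), an infinite ambiguous pair has midpoint $\tau a^k$, with $2\tau a^k$ within $1/16$ of an odd integer $n_k$. Then $|3n_{k+1}-5n_k|\le1/2$, so $3n_{k+1}=5n_k$. Thus $n_0$ is divisible by every power of $3$, which is impossible. The choice $\tau=3^n/2$ gives an ambiguous pair of length $n$. So the system is LI but not ULI. $\diamondsuit$
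\end{Example}

\begin{Example}
\upshape
The noise margin in Theorem \ref{thA} is needed. Let $a=2$ and $\U=\{-11/6,\,2/3\}$. The pairs of Lemma \ref{orbits} have $|z|=5/6$ and midpoint $7/12-\tau2^k$. Their outputs agree exactly when $\tau2^k\in\,]0,1/6]$ modulo $1$. This can hold for arbitrarily long, but not forever. So the system is LI but not ULI, although its gain is a Pisot number. $\diamondsuit$
\end{Example}

\section{Conclusions}

For expansive scalar systems, uniformity is an arithmetic matter. Apart from at most countably many transcendental gains, robust injectivity implies a bounded delay for all alphabets exactly in the Pisot and Salem cases. For almost every gain with $1<|a|<v$, the difference system still gives a criterion: $\Lambda<1$ excludes unbounded ambiguous pairs, while ULI requires $\Lambda=0$.

We have not proved a converse of Theorem \ref{thB} at a fixed gain. For the alphabets of Example \ref{three}, the range $1\le\Lambda\le a/(a-1)$ is left open. Systems of higher dimension also remain to be studied.

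\section{Notations}

\begin{enumerate}
\item $A=|a|$; $v$: the smallest gap of $\U$; $\|t\|$: the distance from $t$ to $\Z$;
\item $z,p,b$: difference, shifted midpoint, and input of the latter, equation \eqref{zp};
\item $Z_\sigma$, $S_n(\sigma)$, $\Lambda$: Definition \ref{defL};
\item $\epsilon$, $\B$: Lemma \ref{orbits};
\item $P_a$, $\alpha_j$, $K$: the minimal polynomial of $a$, its coefficients and its degree;
\item $\Gamma_\delta$: the set of $\tau$ with $\|\tau a^k\|\le\delta$ for all $k\ge0$;
\item $J$, $D$, $T_n$, $N_n$, $s(Y)$, $\lambda^{(d)}_q$, $\nu$: the linear models of section 4.3.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Boy} Boyd D.W., \emph{Transcendental numbers with badly distributed powers}, Proc. Amer. Math. Soc. 23, 424--427 (1969).
\bibitem{Cas} Cassels J.W.S., \emph{An introduction to Diophantine approximation}, Cambridge University Press (1957).
\bibitem{CYZ} Chen Z., Ye Z., Zheng W., \emph{Distribution modulo one of linear recurrent sequences}, arXiv:2604.14036 (2026).
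\bibitem{DM} Dubbini N., Monge M., \emph{An equivalent of Kronecker's theorem for powers of an algebraic number and structure of linear recurrences of fixed length}, arXiv:0910.5182 (2009).
\bibitem{DMB} Dubbini N., Monge M., Bicchi A., \emph{Left invertibility of I/O quantized linear systems in dimension 1: a number theoretic approach}, arXiv:0911.0768 (2009).
\bibitem{DPB} Dubbini N., Piccoli B., Bicchi A., \emph{Left invertibility of discrete-time output-quantized systems: the linear case with finite inputs}, arXiv:1103.4039 (2011).
\bibitem{Dub} Dubickas A., \emph{Arithmetical properties of powers of algebraic numbers}, Bull. London Math. Soc. 38, 70--80 (2006).
\bibitem{Ess} Esseen C.G., \emph{On the Kolmogorov--Rogozin inequality for the concentration function}, Z. Wahrscheinlichkeitstheorie verw. Geb. 5, 210--216 (1966).
\bibitem{FLP} Flatto L., Lagarias J.C., Pollington A.D., \emph{On the range of fractional parts $\{\xi(p/q)^n\}$}, Acta Arith. 70, 125--147 (1995).
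\bibitem{Hoc} Hochman M., \emph{On self-similar sets with overlaps and inverse theorems for entropy}, Ann. of Math. 180, 773--822 (2014).
\bibitem{Kha} Khalil O., \emph{Exponential mixing via additive combinatorics}, arXiv:2305.00527 (2023).
\bibitem{Mah} Mahler K., \emph{An unsolved problem on the powers of $3/2$}, J. Austral. Math. Soc. 8, 313--321 (1968).
\bibitem{Mey} Meyer Y., \emph{Algebraic numbers and harmonic analysis}, North-Holland (1972).
\bibitem{PSS} Peres Y., Schlag W., Solomyak B., \emph{Sixty years of Bernoulli convolutions}, in Fractal geometry and stochastics II, Birkh\"auser, 39--65 (2000).
\bibitem{Pis} Pisot C., \emph{R\'epartition (mod 1) des puissances successives des nombres r\'eels}, Comment. Math. Helv. 19, 153--160 (1946).
\bibitem{RS} Rossi E., Shmerkin P., \emph{On measures that improve $L^q$ dimension under convolution}, Rev. Mat. Iberoam. 36 (2020).
\bibitem{Shm} Shmerkin P., \emph{On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions}, Ann. of Math. 189, 319--391 (2019).
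\bibitem{Tij} Tijdeman R., \emph{Note on Mahler's $3/2$-problem}, Norske Vid. Selsk. Skr. 16, 1--4 (1972).
\end{thebibliography}
\end{document}
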